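# Which part of an image determines the computational resolution limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang bounded the separation at which a cluster of $n$ point sources can be counted from its noisy image under the sinc kernel. They assumed that the image is recorded far enough out for the rest to be negligible. We ask which parts of the image really are negligible, and answer the question sharply for large $n$. Put $N=2n-2$ and suppose that only $r\le|x|\le R$ is recorded, with $R/N\to\infty$. If $r/N$ stays below the Laplace limit $\lambda=0.6627\ldots$, the tolerable noise is that of the whole image multiplied by $\exp\big(-(1+o(1))N(N^2+r^2)/(8R^2)+o(1)\big)$. If $r/N$ stays above $\lambda$, the factor is exponentially small. Thus the main lobe and about $0.42n$ side lobes on each side can be discarded at no cost, whereas the faint tails can be discarded at no cost only when $R\gg n^{3/2}$. We also determine the resolution limit on $[-R,R]$ up to absolute constants for every $n\ge2$ and $R\ge1$.

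## 1 Introduction

### 1.1 Problem Setting

Lengths are measured in units of the inverse cutoff frequency, so the point spread function is $f(x)=\sin x/x$ and the Rayleigh limit is $\pi$. Let $\mu^*=\sum_{l=1}^n a_l^*\delta_{y_l^*}$ have real nonzero amplitudes and support in $[-d,d]$. We write
$$m^*_{\min}=\min_l|a_l^*|,\qquad d^*_{\min}=\min_{p\ne l}|y_p^*-y_l^*|,\qquad N=2n-2 .$$
The image is recorded on the window
$$I=I(r,R)=\{x\in\mathbb R:\ r\le|x|\le R\},\qquad 0\le r<R\le\infty .$$
The data are $\mathbf Y=\mu^**f+\mathbf W$ on $I$, with $\|\mathbf W\|_I\le\sigma$. Here $\|\cdot\|_I$ is the norm of $L^2(I)$, and $\|\cdot\|$ is that of $L^2(\mathbb R)$. The outer radius is the truncation number of Liu and Zhang [1]. The inner radius describes a saturated or masked centre.

Our question is how large $R$ must be, and how large $r$ may be, for the window to count the sources as well as the whole image does.

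### 1.2 Literature Review

The dependence of super-resolution on sparsity and noise was studied in [2, 3, 4]. For number detection, [1] shows that a separation
$$4.7(1+d)\Big(\frac{3\sigma}{\sigma_{\min}(s^*)\,m^*_{\min}}\Big)^{1/N}$$
suffices. The truncation is hidden in $\sigma_{\min}(s^*)$, the least singular value of a multipole matrix whose size grows as $\sigma\to0$. It is estimated there only in the limit $R\to\infty$. Later work removed this factor and improved the constants [5, 6], and refined the two-source and multi-dimensional theories [7, 8]. These results use Fourier data, whose computation requires the whole image. We know of no earlier estimate of the limit in terms of $r$ and $R$.

The closest work on truncation concerns a linear problem, the recovery of a polynomial of degree $N$ from its Fourier samples in $[-R,R]$. This amounts to recovering all multipoles up to order $N$. It is stable exactly when $R\gtrsim N^2$ [9, 10, 11]. The same quadratic scale is used to decouple clusters in [12]. We find that counting has a different threshold.

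Several ideas below have earlier sources. The products in Lemma 2.2 appear in [1] and in the location-amplitude identities of [6]. Orthogonal polynomials were used for resolution estimates in [3]. The majorant in Theorem 3.4 is of Akhiezer–Levin type, and was suggested by the gap asymptotics of the sine kernel [13]. Proposition 3.6 adapts the construction of Faber polynomials. The Kaiser–Bessel function in Proposition 3.7 was used as a test function in [14].

### 1.3 Main Results

**Definition 1.1.** A real discrete measure $\mu$ on $[-d,d]$ is *admissible* if $\|\mu*f-\mathbf Y\|_I\le\sigma$. Given $n$, $m^*_{\min}$ and $\sigma$, the *computational resolution limit* $\mathcal D_{num}$ is the supremum of $d^*_{\min}$ over those $\mu^*$ for which some noise makes a measure with fewer than $n$ sources admissible.

This is the notion of [1], without a prior bound on the total variation and with the noise controlled only on the window.

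**Definition 1.2.** The *noise tolerance* of the window is
$$\kappa_n(r,R)=\inf\frac{\|(\mu^*-\mu)*f\|_{I}}{m^*_{\min}(d^*_{\min})^{N}},$$
where $\mu^*$ has $n$ sources and $\mu$ has fewer, all in $[-d,d]$.

Some noise makes $\mu$ admissible exactly when $\|(\mu^*-\mu)*f\|_I\le2\sigma$. Hence $\kappa_n$ is the largest constant such that
$$\mathcal D_{num}\le\Big(\frac{2\sigma}{\kappa_n\,m^*_{\min}}\Big)^{1/N}\quad\text{for all }\sigma>0. \tag{1.1}$$
It increases with the window.

Let $\lambda=\max_{u>0}u/\cosh u=0.6627\ldots$ be the Laplace limit. For fixed $d$, $n\to\infty$ and $R/n\to\infty$, Theorem 2.3 gives
$$\log\frac{\kappa_n(r,R)}{\kappa_n(0,\infty)}\ \begin{cases}=-(1+o(1))\dfrac{N(N^2+r^2)}{8R^2}+o(1),&\limsup r/N<\lambda,\\[2mm] \le -cN,&\liminf r/N>\lambda .\end{cases}$$
In particular, truncation at $R=tn^{3/2}$ multiplies the tolerable noise by $e^{-1/t^2}$ in the limit. This also holds for sampled images (Corollary 2.6). In contrast, removing $|x|<1.32n$ costs nothing in the limit, although it removes all but $O(1/n)$ of the energy in the image of each source.

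For short windows, Theorem 2.4 shows that the best bound of the form (1.1) is, up to absolute constants,
$$\max\Big(1,\frac nR\Big)\Big(\frac{\sigma}{m^*_{\min}}\Big)^{1/(2n-2)} .$$

### 1.4 Organization of this paper

Section 2 derives the main theorems from an approximation theory for multipoles on a window. Section 3 develops that theory. The appendices prove three auxiliary lemmas.

## 2 Main results

### 2.1 Orthogonal multipoles

Orthogonalizing the multipoles $f,f',f'',\ldots$ gives the spherical Bessel functions
$$j_k(x)=\frac1{2i^k}\int_{-1}^1L_k(\xi)e^{i\xi x}\,d\xi=(2k-1)!!\,\frac{(-1)^k}{k!}f^{(k)}(x)+\text{lower derivatives}, \tag{2.1}$$
where $L_k$ is the Legendre polynomial. They form an orthogonal basis of the space $PW$ of $L^2$ functions with spectrum in $[-1,1]$. For real $x$,
$$\|j_k\|^2=\frac{\pi}{2k+1},\qquad |j_k(x)|\le\min\Big(1,\frac{|x|^k}{(2k+1)!!}\Big). \tag{2.2}$$
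For bounded $x$, the power series gives $j_k(x)=(1+O(1/k))\,x^k/(2k+1)!!$. Standard Bessel formulas are taken from [15, Ch. 10].

Let $\mathcal M_N$ be the set of functions $j_N+\sum_{k<N}c_kj_k$ with real $c_k$. Put
$$\gamma_n=N!\binom{N}{N/2}^{-2},\qquad K_n=\frac{\gamma_n\|j_N\|}{(2N-1)!!}.$$
Stirling's formula gives $K_n^{1/N}\to1/8$, and Vandermonde's identity gives
$$\sum_{l=1}^n\big((l-1)!\,(n-l)!\big)^{-2}=1/\gamma_n. \tag{2.3}$$

### 2.2 Main results on the computational resolution limit in a window

We begin with a lower bound for $\mathcal D_{num}$. Every element of $\mathcal M_N$ that is small on the window produces sources that are hard to count.

**Proposition 2.1.** *Let $F\in\mathcal M_N$. For small $\Delta>0$ there are positive measures $\mu^*$ and $\mu$ on $[-d,d]$, with $n$ and $n-1$ sources and $d^*_{\min}=\Delta$, such that*
$$\lim_{\Delta\to0}\frac{\|(\mu^*-\mu)*f\|_I}{m^*_{\min}\Delta^N}=K_n\frac{\|F\|_I}{\|j_N\|}.$$
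*In particular, $\kappa_n\le K_n\|F\|_I/\|j_N\|$ and $\kappa_n\le K_n$.*

Proof: **Step 1.** Let $Q^*(y)=\prod_{l=1}^n(y-l)$. Let $Q$ be the polynomial of degree less than $n$ with $Q(l)=\gamma_n/Q^{*\prime}(l)$ for $1\le l\le n$. Its coefficient of $y^{n-1}$ is $\sum_lQ(l)/Q^{*\prime}(l)=1$, by (2.3). Its values at $1,\ldots,n$ alternate in sign, so its zeros interlace these points. Thus $\Pi=Q^*Q$ has $N+1$ simple real zeros $t_0,\dots,t_N$. We have $\Pi'=\gamma_n$ at $1,\ldots,n$, and $\Pi'<0$ at the other zeros.

**Step 2.** Write $F=\sum_{k\le N}\beta_k(-1)^kf^{(k)}/k!$, where $\beta_N=(2N-1)!!$ by (2.1). Let $\nu$ be the measure on the points $\Delta t_l$ with moments $\beta_0,\ldots,\beta_N$. By Lagrange interpolation its weights are
$$\frac{\beta_N+O(\Delta)}{\Delta^N\,\Pi'(t_l)} .$$
Taylor's formula gives $\|\nu*f-F\|=O(\Delta)$. Take $\mu^*$ and $\mu$ to be the positive and negative parts of $\nu$. Then $m^*_{\min}\Delta^N\to\beta_N/\gamma_n$, which gives the limit. The choice $F=j_N$ gives $\kappa_n\le K_n$. ∎

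For the opposite direction we may assume, by continuity, that $\mu$ has exactly $n-1$ distinct nodes, none of them a node of $\mu^*$. Zero weights are allowed in $\mu$.

**Lemma 2.2.** *Let $\Pi$ be the monic polynomial whose zeros are the $N+1$ nodes of $\mu^*-\mu$. Then $\max_l|a_l^*\Pi'(y_l^*)|\ge\gamma_n\,m^*_{\min}(d^*_{\min})^N$.*

Proof: Order the $y_l^*$ increasingly, and write $\Pi=Q^*Q$ with $Q^*=\prod_l(y-y_l^*)$. Since $Q$ is monic of degree $n-1$,
$$1=\sum_l\frac{Q(y_l^*)}{Q^{*\prime}(y_l^*)}=\sum_l\frac{\Pi'(y_l^*)}{Q^{*\prime}(y_l^*)^2}.$$
Now use $|Q^{*\prime}(y_l^*)|\ge(l-1)!\,(n-l)!\,(d^*_{\min})^{n-1}$ and (2.3). ∎

**Theorem 2.3.** *Fix $d>0$, and consider any sequence of triples $(n,r,R)$ with $n\to\infty$.*

*(i) If $\limsup r/N<\lambda$ and $R/N\to\infty$, where $R=\infty$ is allowed, then*
$$\kappa_n(r,R)=K_n\exp\Big(-(1+o(1))\frac{N(N^2+r^2)}{8R^2}+o(1)\Big).$$

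*(ii) If $\liminf r/N>\lambda$, then $\kappa_n(r,R)\le e^{-cN}K_n$ for some $c>0$ and all large $n$.*

Proof: **Step 1.** In (i), suppose first that $R\le N^{7/4}$. The lower bound follows from Lemma 2.2 and Theorem 3.5. The upper bound follows from Propositions 2.1 and 3.6.

**Step 2.** If $R>N^{7/4}$, then $N(N^2+r^2)/R^2\to0$. By Step 1 and monotonicity,
$$K_n\ge\kappa_n(r,R)\ge\kappa_n(r,N^{7/4})=(1-o(1))K_n .$$

**Step 3.** Part (ii) follows from Propositions 2.1 and 3.7 and monotonicity. ∎

**Theorem 2.4.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $1\le R\le\infty$ and $0<d\le\min(R,n)$,*
$$c\min(1,R/n)\le\kappa_n(0,R)^{1/N}\le C\min(1,R/n).$$

Proof: **Step 1.** Use Proposition 2.1 with $F=j_N$. For $R\ge n$, the upper bound follows from $\kappa_n\le K_n$. For $R<n$, it follows from $\|j_N\|_I\le\sqrt{2R}\,R^N/(2N+1)!!$.

**Step 2.** Put $V=(\mu^*-\mu)*f$, $T=\min(R,n)$ and $\tau_0=T/(2N+1)$. Let $t=y_l^*$ attain the maximum in Lemma 2.2. By reflection we may assume $t\le0$. For $0<\tau\le\tau_0$ and $0\le p\le2N+1$, the points $t+p\tau$ lie in $[-T,T]$, where $|\Pi|\le(2T)^{N+1}$. Moreover,
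$$\frac2{\tau_0}\int_{\tau_0/2}^{\tau_0}\sum_{p=1}^{2N+1}V(t+p\tau)^2\,d\tau\le\frac{2(2N+1)^2}{T}\|V\|_I^2 .$$
So some $\tau\in[\tau_0/2,\tau_0]$ satisfies $|V(t+p\tau)|\le CN\|V\|_I$ for $1\le p\le 2N+1$. Since $\Pi(t)=0$, Lemma 3.1 and (3.1) give
$$|a_l^*\Pi'(t)|\le(CN/T)^{2N+1}(2T)^{N+1}N\|V\|_I\le(C'N^2/T)^N\|V\|_I .$$
Lemma 2.2 and $\gamma_n\ge4^{-N}N!$ now give $\kappa_n\ge(cT/n)^N$. ∎

### 2.3 Discussion of the truncation number and of sampling

**Corollary 2.5.** *Fix $d$ and let $n\to\infty$. Then $\kappa_n(0,R)/\kappa_n(0,\infty)\to1$ if and only if $R/n^{3/2}\to\infty$. The constant $\kappa_n(0,R)^{-1/N}$ in (1.1) tends to its whole-image value $8$ if and only if $R/n\to\infty$.*

Proof: Sufficiency is contained in Theorem 2.3(i). That theorem holds along every sequence. So there is $t_0$ such that
$$\log\big(K_n/\kappa_n(0,R)\big)\ge n^3/(2R^2)-1\qquad\text{whenever } n\ge t_0,\ R\ge t_0n .$$
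Together with monotonicity in $R$, this gives necessity in both statements. ∎

The measurements in [1] are samples on a grid $(x_t)$ of step $h$, with the norm $\|V\|_{R,h}^2=h\sum_{|x_t|\le R}V(x_t)^2$.

**Corollary 2.6.** *For fixed $0<h<\pi$ and $r=0$, Theorem 2.3(i) remains true when $\kappa_n$ is defined by $\|\cdot\|_{R,h}$.*

Proof: Fix $0<\epsilon<1$ and let $V=(\mu^*-\mu)*f$. Let $w_\pm$ be the indicator of $|x|\le(1\pm\epsilon/2)R$ convolved with the Gaussian density of variance $R$. Up to additive errors $O(e^{-cR})$,
$$1_{|x|\le(1-\epsilon)R}\le w_-\le1_{|x|\le R}\le w_+\le1_{|x|\le(1+\epsilon)R}.$$
The Fourier transform of $V^2$ is supported in $[-2,2]$ and bounded by $\|V\|^2$. That of $w_\pm$ is at most $4Re^{-R\xi^2/2}$ in modulus. Since $2\pi/h>2$, Poisson summation over the full grid gives
$$h\sum_tV(x_t)^2=\|V\|^2,\qquad h\sum_t(w_\pm V^2)(x_t)=\int w_\pm V^2+O(e^{-cR})\|V\|^2 .$$
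By Lemma 3.2, $e^{-cR}\|V\|^2=o(1)\|V\|_{[N,6N]}^2$. The sampled tolerance therefore lies between $(1-o(1))\kappa_n(0,(1-\epsilon)R)$ and $(1+o(1))\kappa_n(0,(1+\epsilon)R)$. Let $\epsilon\to0$. ∎

**Remark 2.1.**

1. The measures in Proposition 2.1 are positive, and each has mass $(1+O(\Delta))\,n\,m^*_{\min}$. So the theorems are unchanged if positivity is imposed, or a total-variation bound larger than $n\,m^*_{\min}$. These measures also show that the bounds remain sharp as $\sigma\to0$.
2. We do not determine the exact constant when $R=O(n)$, the behaviour as $r/N\to\lambda$, or the effect of sampling when $h=\pi$ or $r>0$.

## 3 An approximation theory for multipoles on a window

### 3.1 Notations and Preliminaries

Let $\nu=\sum_{l=0}^N\nu_l\delta_{t_l}$ be a real measure with distinct nodes. Put $V=\nu*f$ and $\Pi(z)=\prod_l(z-t_l)$. We split the image into two waves:
$$V(z)=V_+(z)+\overline{V_+(\bar z)},\qquad V_+(z)=\sum_l\frac{\nu_le^{i(z-t_l)}}{2i(z-t_l)}=e^{iz}\theta(z),\qquad\theta=\frac P\Pi .$$
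Here $P$ is a polynomial of degree at most $N$. Comparing residues gives
$$|\nu_l\Pi'(t_l)|=2|P(t_l)|. \tag{3.1}$$

**Lemma 3.1.** *For real $x$ and $0<\tau\le\pi/2$,*
$$|P(x)|\le4^N(\sin\tau)^{-2N-1}\max_{0\le p\le2N+1}|(\Pi V)(x+p\tau)| .$$

**Lemma 3.2.** *If all $|t_l|\le N/2$, then $\|V\|\le C^N\|V\|_{[N,6N]}$ with an absolute constant $C$. If also $I\supset[N,6N]$ and $N$ is large, then $\sup_I|V|\le3N\|V\|_I$.*

Proof: See Appendix A for both lemmas.

Let $H_k=j_k+iy_k$ be the spherical Hankel function. The function $e^{-iz}H_k(z)$ is a polynomial in $1/z$ without constant term. Since $N$ is even, $2j_N(z)=H_N(z)+H_N(-z)$. We also use
$$H_k(z)\sim-i(2k-1)!!\,z^{-k-1}\quad(z\to0),\qquad j_{k+1}H_k-j_kH_{k+1}=iz^{-2}. \tag{3.2}$$

**Lemma 3.3.** *If $r\le c_0N$ with $c_0<\lambda$, then for $k\ge N$ and $-r\le x\le r$,*
$$|j_k(x)|\,e^{\sqrt{r^2-x^2}}\le3e^{-(\lambda-c_0)k}. \tag{3.3}$$
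*For $k\ge1$ and complex $z$ with $|z|\ge2k+2$,*
$$H_k(z)=\frac{(-i)^{k+1}}{z}\exp\Big(iz+\frac{ik(k+1)}{2z}+O\big(k^3/|z|^2\big)\Big). \tag{3.4}$$

Proof: See Appendix B.

In Sections 3.2 and 3.3, $d$ and $c_0<\lambda$ are fixed, and
$$N\to\infty,\qquad r\le c_0N,\qquad R/N\to\infty,\qquad R\le N^{7/4}. \tag{3.5}$$
We set
$$s=\frac{N^2+r^2}{4R},\qquad s'=\frac{N^2-r^2}{4R},\qquad\delta=\frac s{2R}=\frac{N^2+r^2}{8R^2}.$$
Then $\log R=o(s)$, $N^3/R^2=o(s)$ and $s=o(N)$. All estimates are uniform in $\nu$. Constants $c,C>0$ may depend on the fixed parameters.

We call $\nu$ *centred* if $\sum_lt_l=0$ and all $|t_l|\le2d$. In that case $B(z)=\Pi(z)/z^{N+1}$ satisfies
$$0\le B(x)\le1\quad(x\text{ real},\ |x|\ge2d),\qquad\log B(z)=O(N/|z|^2)\quad(|z|\ge4d). \tag{3.6}$$
The first bound is the inequality of arithmetic and geometric means.

### 3.2 Lower bound on the window

We first determine how large one wave can be when the image is bounded on the window. Square roots in this subsection have nonnegative real part. Note that $\operatorname{Re}\sqrt{r^2-z^2}\ge|\operatorname{Im}z|$.

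**Theorem 3.4.** *Assume (3.5). Let $\nu$ be centred with $\sup_I|V|=1$, and put $M=\sup_{|x|\ge r}|V(x)|$. Then $\log M\le(1+o(1))s$, and $|V(x)|\le Me^{\sqrt{r^2-x^2}}$ on $[-r,r]$. Uniformly for $v$ in compact subsets of $\mathbb C$,*
$$\log|\theta(R/v)|\le s\operatorname{Re}\sqrt{1-v^2}-s'\operatorname{Im}v+o(s). \tag{3.7}$$

Proof: **Step 1.** The function $\log|V(z)|-\operatorname{Re}\sqrt{r^2-z^2}$ is subharmonic and bounded above off the real rays $|x|\ge r$. The two-constants theorem gives
$$\log|V(z)|\le\operatorname{Re}\sqrt{r^2-z^2}+\omega(z)\log M, \tag{3.8}$$
where $\omega$ is the harmonic measure of $\{|x|\ge R\}$ in the slit plane. This proves the bound on $[-r,r]$.

Explicitly, $\pi(1-\omega(z))$ is the angle subtended at the point $\sqrt{r^2-z^2}$ by the segment joining $\pm i\sqrt{R^2-r^2}$. Since $r/R\to0$, we have $\omega(R/v)\to\omega_0(v)$ locally uniformly in $\operatorname{Im}v>0$. Here $\omega_0$ is the harmonic measure of $[-1,1]$ in the upper half-plane.

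**Step 2.** For $k=N+1,N+2$ put $\Phi_k=V_+j_kB$. This function is entire, has exponential type at most $2$, and is $O(|z|^{-2})$ in the closed upper half-plane. Its spectrum therefore lies in $[0,2]$, and $\Phi_k$ is orthogonal to $\overline{\Phi_k}$. On the real line $\Phi_k+\overline{\Phi_k}=Vj_kB$. Hence, for $\operatorname{Im}z\ge0$,
$$|\Phi_k(z)|\le\|\Phi_k\|\le\|Vj_kB\|\le CM .$$
For the last inequality, use Step 1, (3.3) and (3.6) on $|x|\ge2d$. On $|x|\le2d$, use $|V|\le Me^r$ and $|j_kB|\le(4d)^k/(2k+1)!!$.

By (3.2), $iz^{-2}V_+B=H_{N+1}\Phi_{N+2}-H_{N+2}\Phi_{N+1}$. Let $z=R/v$, with $v$ in a compact subset of $\mathbb C\setminus\{0\}$. Then (3.4) and (3.6) give
$$|\theta(z)|\le M\exp\big((s+s')|\operatorname{Im}v|+o(s)\big),\qquad\operatorname{Im}v\le0. \tag{3.9}$$

If $\operatorname{Im}v\ge0$, then $\operatorname{Im}z\le0$, and the splitting of $V$ gives
$$|\theta(z)|\le e^{-|\operatorname{Im}z|}|V(z)|+e^{-2|\operatorname{Im}z|}|\theta(\bar z)| .$$
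Here $\operatorname{Re}\sqrt{r^2-z^2}=|\operatorname{Im}z|+(s-s')\operatorname{Im}v+o(s)$. Also $(s+s')\operatorname{Im}v\le|\operatorname{Im}z|$ for large $N$. So (3.8) and (3.9) yield
$$|\theta(z)|\le M^{\omega(z)}e^{(s-s')\operatorname{Im}v+o(s)}+Me^{-|\operatorname{Im}z|+o(s)},\qquad\operatorname{Im}v\ge0. \tag{3.10}$$
Lemma 3.2 gives $\log M=O(N)=o(R)$. The last term in (3.10) therefore tends to zero on compact subsets of $\operatorname{Im}v>0$.

**Step 3.** Put $\ell=s+\log M$ and
$$U(v)=\ell^{-1}\big(\log|\theta(R/v)|+s'\operatorname{Im}v\big).$$
This is subharmonic for $|v|<R/(2d)$. We claim that on each compact set
$$U(v)\le(s/\ell)\operatorname{Re}\sqrt{1-v^2}+o(1). \tag{3.11}$$

We use the following compactness theorem [17, Thm 4.1.9]. A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{loc}$ to a subharmonic function $U_\infty$. In the second case, $\limsup\max_E(U-\phi)\le\max_E(U_\infty-\phi)$ for compact $E$ and continuous $\phi$.

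The required upper bound follows from (3.9), (3.10) and the maximum principle. It is thus enough to consider a subsequence with $s/\ell\to\beta$ and $U\to U_\infty$, and to prove $U_\infty\le\beta\operatorname{Re}\sqrt{1-v^2}$. Step 2 gives
$$U_\infty\le1-\beta+\beta|\operatorname{Im}v|\ \text{ on }\mathbb C,\qquad U_\infty\le(1-\beta)\omega_0+\beta\operatorname{Im}v\ \text{ for }\operatorname{Im}v>0 .$$
A segment is not thin at its endpoint [18, §3.8]. So the second bound implies $U_\infty\le0$ on the real rays $|v|>1$.

Off the real rays $|v|\ge1$, the function $U_\infty-\beta\operatorname{Re}\sqrt{1-v^2}$ is subharmonic and at most $1$. Its upper boundary limits are nonpositive, except possibly at $\pm1$ and $\infty$. It is nonpositive by the extended maximum principle [18, §3.6]. This proves (3.11).

**Step 4.** On the real line $|V|\le2|\theta|$. Applying (3.11) on $[-1,1]$ gives $\log M\le s+o(\ell)$. Hence $\ell\le(2+o(1))s$, and (3.11) becomes (3.7). ∎

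**Theorem 3.5.** *Assume (3.5), and let all nodes of $\nu$ lie in $[-d,d]$. Then*
$$\|V\|_I\ge\frac{\|j_N\|}{(2N-1)!!}\,e^{-(1+o(1))N\delta+o(1)}\max_l|\nu_l\Pi'(t_l)| .$$

Proof: **Step 1.** Translate $\nu$ so that it is centred. The translated window contains $I(r+d,R-d)$. Passing to this smaller window changes $\delta$ by a factor $1+o(1)$, and preserves (3.5) with a slightly larger $c_0$. We may therefore assume that $\nu$ is centred and $\|V\|_I=1$. By Lemma 3.2, $\sup_I|V|\le3N=e^{o(s)}$, so the bounds of Theorem 3.4 hold for $V$.

Fix a small $\epsilon>0$ and a node $t=t_l$. Put $a=1-(1+\epsilon)\delta$ and
$$g(z)=j_N(az)\,e^{-\delta z^2/(4R)}\,\frac{zB(z)}{z-t}.$$
This function is entire and real on $\mathbb R$. It vanishes at the other nodes, and
$$g(t)=(1+o(1))\frac{a^N\,\Pi'(t)}{(2N+1)!!}. \tag{3.12}$$

For $|x|\le\sqrt N$, (2.2) gives $|g(x)|\le(2\sqrt N)^N/(2N+1)!!$. For $|x|\ge\sqrt N$, (3.6) gives $|g(x)|\le(1+o(1))|j_N(ax)|$. Together with (3.3), Theorem 3.4 and $s=o(N)$, these bounds imply
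$$\|g\|\le(1+o(1))\|j_N\|,\qquad\int_{-r}^r|Vg|\le e^{-cN}. \tag{3.13}$$

**Step 2.** Consider the semicircle $z=\epsilon Re^{i\varphi}$, $0\le\varphi\le\pi$. For $v=R/z$, expansion at infinity gives
$$\operatorname{Re}\sqrt{1-v^2}=|\operatorname{Im}v|+\tfrac12\big(1+O(\epsilon^2)\big)\operatorname{Im}(1/v).$$
Therefore (3.7) and (3.4) give
$$\log|V_+(z)|\le-\operatorname{Im}z+\frac{N^2}{2R}|\operatorname{Im}v|+\big(1+O(\epsilon^2)\big)\delta\operatorname{Im}z+o(s),$$
$$\log|j_N(az)|\le a\operatorname{Im}z-\frac{N^2}{2R}|\operatorname{Im}v|+o(s).$$
For small $\epsilon$ it follows that
$$\log|V_+g|\le-\frac{\epsilon\delta}2\operatorname{Im}z-\frac\delta{4R}\operatorname{Re}z^2+o(s)=-\frac{\epsilon^2s}8(2\sin\varphi+\cos2\varphi)+o(s).$$
Since $2\sin\varphi+\cos2\varphi\ge1$, the integral of $V_+g$ over the semicircle is $O(e^{-cs})$.

**Step 3.** The only possible pole of $V_+g$ is at $t$. It is simple, with residue $\nu_lg(t)/(2i)$. Close the segment $[-\epsilon R,\epsilon R]$ by the semicircle and take twice the real part. This gives
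$$\int_{-\epsilon R}^{\epsilon R}Vg\,dx=\pi\nu_lg(t)+O(e^{-cs}).$$
By (3.13) and the Cauchy–Schwarz inequality on $I$, we get $\pi|\nu_lg(t)|\le(1+o(1))\|j_N\|$. With (3.12) and (2.2), this reads
$$|\nu_l\Pi'(t)|\le(1+o(1))\,a^{-N}\frac{(2N-1)!!}{\|j_N\|}.$$
Finally, $a^{-N}=\exp\big((1+\epsilon+o(1))N\delta\big)$, and $\epsilon$ is arbitrary. ∎

### 3.3 Sharpness of the lower bound

**Proposition 3.6.** *Under (3.5),*
$$\min_{F\in\mathcal M_N}\|F\|_I\le\|j_N\|\,e^{-(1+o(1))N\delta+o(1)} .$$

Proof: We stretch $j_N$ by a slowly varying factor and then correct the result so that it lies in $PW$.

**Step 1.** Fix $0<\epsilon<1/2$. Introduce variables $\rho$ and $\eta$ by
$$\rho^2=x^2-r^2,\qquad\rho=\frac{2R\eta}{1+\eta^2}.$$
For $|\rho|<R$ take the branch $1/\eta=\rho/(R+\sqrt{R^2-\rho^2})$. It is odd and analytic in $\rho$, and has modulus less than $1$. Put
$$A=1-\delta(1-\epsilon+\eta^{-2}),\qquad b=\exp\Big(-\frac{\epsilon s}{1+\eta^2}\Big),\qquad G=b\,j_N(xA),\qquad G_+=\tfrac12b\,H_N(xA).$$
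The functions $A$, $b$ and $G$ are even and analytic, both in $x$ and in $\rho$. Also $G(x)=G_+(x)+G_+(-x)$.

On $I$, $A$ is real and $0<b\le1$. Where $|x|\le R/2$, Cauchy's estimate gives $(xA)'=1+O(\delta)$. Where $|x|\ge R/2$, we have $|\eta|\le5$, so $b\le e^{-\epsilon s/26}$. Hence
$$\|G\|_I\le(1+o(1))\|j_N\|. \tag{3.14}$$

**Step 2.** For $|\rho|>r$ put $x=\rho\sqrt{1+r^2/\rho^2}$. The function $\Theta=e^{-i\rho}G_+$ is analytic in $r<|\rho|<R$. Let $\alpha(\rho)$ be the sum of the nonnegative powers in its Laurent series. We claim that
$$|\alpha(\rho)|\le e^{-cs}\qquad\text{for real }|\rho|<R\text{ and for complex }|\rho|\le r. \tag{3.15}$$

The definitions of $A$ and $b$ give
$$\Theta=\tfrac12e^{-ixA}H_N(xA)\exp\Big(i(x-\rho)A-\frac{is}\eta+\frac{i\epsilon s}{\eta-i}\Big).$$
On $\epsilon/8\le|\eta|\le3$ we have $|\rho|\ge cR$ and $A=1+O(\delta)$. There $1/x$ and $x-\rho$ are analytic functions of $1/\rho=(\eta+1/\eta)/(2R)$. So $\Theta$ continues analytically in $\eta$ to this annulus minus the point $i$, and it vanishes at $-i$. Now use (3.4) together with
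$$x-\rho=\frac{r^2}{2\rho}+o(s),\qquad\frac{N^2+r^2}{2\rho}=s\Big(\eta+\frac1\eta\Big).$$
We obtain
$$\log|\Theta|\le-s\operatorname{Im}\phi(\eta)+o(s),\qquad\phi(\eta)=\eta+\frac\epsilon{\eta-i}.$$

Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}\eta|\le1$, $-\epsilon/4\le\operatorname{Im}\eta\le2$. With $y=\operatorname{Im}\eta$,
$$\operatorname{Im}\phi=y+\frac{\epsilon(1-y)}{|\eta-i|^2}.$$
This is positive on $\Gamma$. Indeed, the second term is at least $\epsilon/3$ for $y\le0$, is nonnegative for $0<y\le1$, and is at least $-\epsilon$ for $y\ge1$. Hence $|\Theta|\le e^{-cs}$ in a fixed neighbourhood of $\Gamma$.

For small $\rho$, write $\alpha(\rho)$ as a Cauchy integral over the image of the circle $|\eta'|=3$. Shrinking that circle to $\Gamma$ gives
$$\alpha(\rho)=-\frac1{2\pi i}\oint_\Gamma\Theta(\eta')\Big(\frac1{\eta'-\eta}+\frac1{\eta'-1/\eta}-\frac{2\eta'}{1+\eta'^2}\Big)d\eta' .$$
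No residue arises at $-i$, because $\Theta$ vanishes there. For all $\rho$ in (3.15), $\eta$ is outside $\Gamma$ and $1/\eta$ is inside. The formula therefore persists by analytic continuation. If $\eta$ is close to $\pm1$, move $\Gamma$ slightly inward for the first term and slightly outward for the second. This proves (3.15).

**Step 3.** Define
$$\widetilde F=G-e^{i\rho}\alpha(\rho)-e^{-i\rho}\alpha(-\rho).$$
This is even and analytic for $|\rho|<R$. For $|\rho|>r$ it equals $e^{i\rho}\vartheta(\rho)+e^{-i\rho}\vartheta(-\rho)$, where $\vartheta=\Theta-\alpha$ extends analytically to all $|\rho|>r$ and vanishes at infinity. So $\widetilde F$ extends to an even entire function of $x$, and it belongs to $PW$. By (3.14) and (3.15),
$$\|\widetilde F\|_I\le(1+o(1))\|j_N\| .$$

**Step 4.** Write $\widetilde F=\sum_{k\text{ even}}c_kj_k$. For $x\notin[-r,r]$ take $\rho=x\sqrt{1-r^2/x^2}$, and put $F_+=G_+-e^{i\rho}\alpha(\rho)$. Continued as $e^{i\rho}\vartheta(\rho)$, this function is analytic off $[-r,r]$. Moreover $\widetilde F(x)=F_+(x)+F_+(-x)$, and $F_+j_k=O(|x|^{-2})$ at infinity in $\operatorname{Im}x\ge-1$.

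Move the integral of $\widetilde Fj_k$ to the line $\mathbb R+i$. The term with $F_+(x)$ integrates to zero there. For even $k$, the other term gives
$$c_k\|j_k\|^2=\int_{\mathbb R-i}F_+j_k\,dx=\oint G_+j_k\,dx-\oint e^{i\rho}\alpha(\rho)j_k\,dx ,$$
where the contour surrounds $[-r,r]$ counterclockwise.

Let $k\ge N$. Collapse the last contour onto $[-r,r]$, where $\rho=\pm i\sqrt{r^2-x^2}$. By (3.3) and (3.15), the last integral is $O(e^{-ck})$. The function $G_+$ has a pole of order $N+1$ at $x=0$. So the integral of $G_+j_k$ vanishes for $k>N$. For $k=N$ it equals $\|j_N\|^2A(0)^{-N-1}b(0)$, by (3.2).

At $x=0$ the number $\eta^{-2}$ is nonpositive and $o(1)$. Thus $b(0)\ge1$ and $A(0)=1-(1-\epsilon+o(1))\delta$. We conclude that
$$\operatorname{Re}c_N\ge e^{(1-\epsilon+o(1))N\delta}-o(1),\qquad\Big\|\sum_{k>N}c_kj_k\Big\|=O(e^{-cN}).$$
Take $F=\sum_{k\le N}(\operatorname{Re}c_k/\operatorname{Re}c_N)\,j_k$, and let $\epsilon\to0$. ∎

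### 3.4 Beyond the Laplace limit

**Proposition 3.7.** *Fix $\lambda<c_1<1$. Let $r=c_1N$ and $I=I(r,\infty)$. Then $\min_{F\in\mathcal M_N}\|F\|_I\le e^{-cN}\|j_N\|$ for some $c>0$ and all large $N$.*

Proof: **Step 1.** Let $i_k(y)=i^{-k}j_k(iy)$. The addition theorem [15, §10.60] gives
$$\mathcal K(x,y):=f\big(\sqrt{x^2-y^2}\big)=\sum_{k\text{ even}}(2k+1)|L_k(0)|\,i_k(y)j_k(x).$$
The operator $\Lambda=y^2\partial_y^2+2y\partial_y-y^2$ satisfies $\Lambda i_k=e_ki_k$, where $e_k=k(k+1)$. Fix a small $\epsilon>0$, and put $p=\lfloor\epsilon N\rfloor$ and
$$q(t)=\prod_{l=1}^p\frac{e_{N+2l}-t}{e_{N+2l}-e_N},\qquad Z(x)=q(\Lambda)\mathcal K(x,y)\big|_{y=r}=\sum_kc_kj_k(x).$$
Thus $c_k=(2k+1)|L_k(0)|\,i_k(r)q(e_k)$. For even $k$, $\sqrt{2k+1}\,|L_k(0)|$ lies between two positive constants.

**Step 2.** We have $q(e_N)=1$. Debye's asymptotic formula [15, §10.41] gives
$$\frac{\log c_N}N\to\psi:=\sqrt{1+c_1^2}-\operatorname{arcsinh}\frac1{c_1}=\min_{u>0}(c_1\cosh u-u).$$
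The number $\psi$ is positive because $c_1>\lambda$.

The coefficients $c_{N+2m}$ vanish for $1\le m\le p$. For $m>p$,
$$|q(e_{N+2m})|\le\binom{m-1}p\Big(1+\frac mN\Big)^p\le(2e^\epsilon)^m .$$
The power series gives $i_{k+1}(r)/i_k(r)\le r/(2k+3)\le1/2$ for $k\ge N$. For small $\epsilon$ it follows that
$$\Big\|\sum_{k>N}c_kj_k\Big\|\le C(2/3)^p\,c_N\|j_N\|. \tag{3.16}$$

**Step 3.** Let $x\in I$, and let $y$ be complex with $|y-r|\le p$. Since $x^2-r^2\ge0$,
$$\big|\operatorname{Im}\sqrt{x^2-y^2}\big|\le\sqrt{|y^2-r^2|}\le\sqrt{3\epsilon}\,N .$$
The bound $|f(w)|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$ then gives $\|\mathcal K(\cdot,y)\|_I\le C\sqrt Ne^{\sqrt{3\epsilon}N}$.

Apply the $p$ factors $e_{N+2l}-\Lambda$ in turn, each time reducing the radius of the disc by $1$. By Cauchy's estimate, each factor multiplies the bound by at most $CN^2$. The denominator of $q$ is at least $(4N)^pp!$. Hence, for large $N$,
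$$\|Z\|_I\le\frac{(CN)^p}{p!}\,C\sqrt Ne^{\sqrt{3\epsilon}N}\le e^{C'\sqrt\epsilon N},$$
with an absolute constant $C'$. Choose $\epsilon$ so that $C'\sqrt\epsilon<\psi/2$. By (3.16), the function $F=\sum_{k\le N}(c_k/c_N)j_k$ has the required property. ∎

## 4 Appendices

### 4.1 Appendix A: Proof of Lemma 3.1 and Lemma 3.2

**Proof of Lemma 3.1.** On the real line, $\Pi V=e^{ix}P+e^{-ix}\overline P$. Let $S$ be the shift $u(x)\mapsto u(x+\tau)$, and put
$$S_+=\frac{S-e^{-i\tau}}{2i\sin\tau},\qquad S_-=\frac{e^{i\tau}-S}{2i\sin\tau},\qquad\mathcal T=\sum_{k=N+1}^{2N+1}\binom{2N+1}kS_+^kS_-^{2N+1-k}.$$
The operator $S_+^{N+1}$ annihilates $e^{-ix}\overline P$, and $S_-^{N+1}$ annihilates $e^{ix}P$. Since $S_++S_-=1$, the operator $1-\mathcal T$ is divisible by $S_-^{N+1}$. Hence $\mathcal T(\Pi V)=e^{ix}P$. As a polynomial in $S$, $\mathcal T$ has degree at most $2N+1$. The moduli of its coefficients sum to at most $4^N(\sin\tau)^{-2N-1}$. ∎

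**Proof of Lemma 3.2.** **Step 1.** Normalize $\|V\|_{[N,6N]}=1$. Lemma 3.1 with $\tau=\pi/2$ gives $\|P\|_{[N,2N]}\le(CN)^N$. Expanding $P$ in the Legendre polynomials of $[N,2N]$ gives $|P(z)|\le(C|z|)^N$ for $|z|\ge N$. There $|\Pi(z)|\ge(|z|/2)^{N+1}$, so $|\theta(z)|\le C^N/|z|$. This bounds $V$ on the real rays $|x|\ge N$ and on the circle $|z|=N$. The maximum principle bounds $V$ inside the circle. Thus $\|V\|\le C^N$.

**Step 2.** Let $J\subset I$ be an interval of length $1$. Since $\sup|V^{(N)}|\le\|V\|$, the function $V$ differs on $J$ from a Taylor polynomial $\chi$ of degree $N-1$ by at most $\|V\|/N!$. By Step 1, this is at most $\|V\|_I$ for large $N$. The Legendre expansion gives $\sup_J|\chi|\le N\|\chi\|_J\le2N\|V\|_I$. The second assertion follows. ∎

### 4.2 Appendix B: Proof of Lemma 3.3

Let $u=1.199\ldots$ maximize $u/\cosh u$. On the ellipse with foci $\pm1$ and minor semi-axis $\sinh u$, the function $\xi\mapsto e^{i\xi x}$ is bounded by $e^{|x|\sinh u}$. Its $l$-th Chebyshev coefficient is therefore at most $2e^{|x|\sinh u-lu}$ in modulus. Only the terms with $l\ge k$ contribute to (2.1). Hence
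$$|j_k(x)|\le\frac{2}{1-e^{-u}}\,e^{|x|\sinh u-ku}\le3e^{|x|\sinh u-ku}.$$
The Cauchy–Schwarz inequality gives $|x|\sinh u+\sqrt{r^2-x^2}\le r\cosh u$. Also $r\cosh u-ku=(r-\lambda k)\cosh u\le-(\lambda-c_0)k$. This proves (3.3).

Next,
$$H_k(z)=(-i)^{k+1}\frac{e^{iz}}z\sum_{l=0}^k\frac{(k+l)!}{l!\,(k-l)!}\Big(\frac i{2z}\Big)^l=(-i)^{k+1}\frac{e^{iz}}z\prod_{l=1}^k\Big(1-\frac{z_l}z\Big),$$
so $\sum_lz_l=-ik(k+1)/2$. The numbers $-2iz_l$ are the zeros of the $[k/k]$ Padé approximant to $e^w$. Saff and Varga [16] proved that these zeros lie in $|w|<2k+4/3$. Hence $|z_l|<k+1$, and expanding the logarithm of the product gives (3.4). ∎
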